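# Synchronization and Ergodicity of the Boomerang Model on Signed Networks with a Connected Friendship Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affine boomerang model of Cisneros-Velarde, Chan and Bullo, friends who meet bring their opinions closer, and enemies push each other towards opposite extremes. On unbalanced networks the opinions may fluctuate forever. We describe these fluctuations when the positive edges form a connected graph and at least one edge is negative. We allow all positive selection probabilities, all self-weights for which one meeting does not bring two friends to exact agreement, and all initial conditions except one fixed point. Two copies of the system driven by the same meetings converge exponentially fast either to each other or to each other's mirror image. Unless the network is a cycle with exactly one negative edge, the opinions also converge in distribution, exponentially fast, to a single symmetric law without atoms. Every agent is then neutral on time average. Polarization is compatible with this neutrality: if the edges that violate a two-faction structure are rarely selected, the network is nearly polarized most of the time.

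## 1 Introduction

Signed graphs describe societies in which some pairs of individuals are friends and others are enemies. Opinion dynamics on such graphs is best understood under *structural balance*, when the agents form two camps with friendships inside the camps and enmities between them. In Altafini's model [2], a connected balanced network reaches bipartite consensus, whereas on a connected unbalanced network all opinions tend to zero; see the survey [16]. Shi et al. [17] studied a different, repelling rule with bounded opinions. For strong repulsion, and under connectivity assumptions on the positive edges, they proved that opinions visit both extremes infinitely often.

Cisneros-Velarde, Chan and Bullo [5] introduced the *affine boomerang model* largely to avoid the vanishing of opinions on unbalanced networks. They proved consensus for one faction and polarization for two. For three or more factions, they proved a fluctuation result when two factions start exactly at the extremes. In all these results, no two enemies are joined by a chain of friends. For a balanced network with a few reversed signs they gave only simulations, in which opinions fluctuate near the extremes. This leaves open what the model predicts in the regime that motivated it. Do the fluctuations have a limiting distribution? What do they remember of the initial opinions? Does an agent keep her side?

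We answer these questions for all networks whose positive edges form a connected graph and which have a negative edge. The only condition on the self-weights is that $a_i+a_j\ne1$ for friends $i,j$, and the only excluded initial state is the fixed point at which everybody holds the maximal opinion. Theorem 3.1 shows that, given the sequence of meetings, the system forgets its initial state up to a reflection of the opinion axis. Unless the network is a cycle with exactly one negative edge, the reflection is forgotten in distribution too, and the process mixes exponentially to a unique symmetric law.

For example, take a complete balanced network with two factions, at least four agents and a common self-weight $a\neq1/2$, and turn a single enmity into a friendship. The time average of every opinion becomes exactly neutral, as in Altafini's model, although no opinion converges.

Our second contribution reconciles this with the simulations in [5]. If the edges that violate a two-faction structure are rarely selected, the stationary law is concentrated near the two polarized states (Theorem 3.7). On complete graphs with two large factions and a small fraction of reversed signs, a polarized state lasts for a time exponential in the number of agents (Theorem 3.8). A simulation can therefore show stable camps even though the camps exchange sides infinitely often.

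Finally, we compare our method with earlier ones. The closest ergodic theorem for opinions is that of Acemoglu et al. [1] for gossip with stubborn agents. Their update maps are affine, so the theory of iterated random contractions [6] applies. The boomerang maps are discontinuous: two nearby states are torn apart if they order a pair of enemies differently. General results for deterministic piecewise contractions concern generic maps or almost all parameters [8, 13, 15]. The results of [9] on random piecewise isometries use noise with a density. Here the parameters are prescribed and the noise takes finitely many values.

Our main step is to show that near-ties between enemies are nevertheless rare (Lemma 3.5). We first bound the mass of small balls, in the spirit of the regularity theory of stationary measures [10, 11]. We then pass from balls to hyperplanes with a second-moment argument. This uses a theorem on random matrix products [3] and a count of itineraries adapted from Buzzi [4] and Kruglikov and Rypdal [14].

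## 2 The model

Let $G$ be a simple undirected graph on $V=\{1,\dots,n\}$, with positive edges $\mathcal E_+$ and negative edges $\mathcal E_-$. The *friendship graph* is $G_+=(V,\mathcal E_+)$. We rescale the opinion interval to $[-1,1]$ and put $X=[-1,1]^n$. The indicator vector of $S\subset V$ is $\mathbf 1_S$, and we write $\mathbf 1_i=\mathbf 1_{\{i\}}$ and $\mathbf 1=\mathbf 1_V$.

**Definition 2.1 (Affine boomerang model [5]).** Each agent has a self-weight $a_i\in(0,1)$, and $b_i=1-a_i$. Edges $\omega(0),\omega(1),\dots$ are selected independently, edge $e$ having probability $p_e>0$. If $\omega(t)=\{i,j\}$, then
$$
x_i(t+1)=\begin{cases}
a_ix_i(t)+b_ix_j(t), & \{i,j\}\in\mathcal E_+,\\
a_ix_i(t)-b_i, & \{i,j\}\in\mathcal E_-\text{ and }x_i(t)<x_j(t),\\
a_ix_i(t)+b_i, & \{i,j\}\in\mathcal E_-\text{ and }x_i(t)\ge x_j(t).
\end{cases}
$$
Agent $j$ is updated simultaneously by the same rule, and the other opinions do not change. We write $x(t+1)=f_{\omega(t)}(x(t))$.

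**Definition 2.2 (Cohesive networks and nondegenerate weights).** The network is *cohesive* if $G_+$ is connected and $\mathcal E_-\neq\emptyset$. It is a *frustrated ring* if it is a cycle with exactly one negative edge. The self-weights are *nondegenerate* if $a_i+a_j\ne1$ for every $\{i,j\}\in\mathcal E_+$.

A cohesive network has $n\ge3$ and satisfies neither structural nor clustering balance. A common self-weight $a$ is nondegenerate when $a\ne1/2$.

**Remark 2.3.** Tied enemies both move upwards, so $\mathbf 1$ is a fixed point. No other state is mapped to it. We therefore work on the invariant set $X_*=X\setminus\{\mathbf 1\}$.

We use the inner product $\langle x,y\rangle=\sum_i x_iy_i/b_i$, its norm $|\cdot|$ and the operator norm $\|\cdot\|$. Orient each edge $e=\{i,j\}$ and put $r_e=b_i\mathbf 1_i-b_j\mathbf 1_j$, so that $\langle r_e,x\rangle=x_i-x_j$. Then
$$
\begin{aligned}
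f_e(x)&=A_ex:=x-\langle r_e,x\rangle r_e &&\text{if }e\in\mathcal E_+,\\
f_e(x)&=A_ex+\operatorname{sgn}\langle r_e,x\rangle\, r_e &&\text{if }e\in\mathcal E_-\text{ and }x_i\ne x_j .
\end{aligned}
$$
In the first case, $A_e$ fixes $r_e^\perp$ pointwise and multiplies $r_e$ by $a_i+a_j-1$. In the second, $A_e$ multiplies coordinates $i,j$ by $a_i,a_j$ and leaves the others unchanged. Thus each $A_e$ is self-adjoint with spectrum in $(-1,1]$, and it is invertible when the weights are nondegenerate.

A *word* is a finite sequence of edges $w=(w_1,\dots,w_k)$. It is *positive* if all its edges are positive. Put $f_w=f_{w_k}\circ\dots\circ f_{w_1}$ and $A_w=A_{w_k}\cdots A_{w_1}$.

**Definition 2.4 (Regular words and itineraries).** A word is *regular at* $x$ if, when it is applied to $x$, no negative edge is selected while its endpoints are tied. Its *itinerary* at $x$ is then the list of signs used at its negative edges. A point $y$ is *reachable* from $x$ if it is a limit of points $f_w(x)$ with $w$ regular at $x$.

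The following facts are immediate.

- The points at which $w$ has a given itinerary form a relatively open subset of $X$, on which $f_w(x)-A_wx$ is constant. In particular, reachability is transitive.
- If $w$ is regular at $x$, then it is regular at $-x$ and $f_w(-x)=-f_w(x)$.
- For nondegenerate weights, each word is regular outside finitely many affine hyperplanes.

## 3 Model analysis

### 3.1 Theoretical results

Let $W$ be the Wasserstein distance of order one. Put $p_*=\min_e p_e$ and $b_*=\min_i b_i$. In this subsection, constants $C<\infty$ and $\rho\in(0,1)$ depend on the network, the self-weights and the selection probabilities. They may change from line to line.

**Theorem 3.1 (Synchronization and ergodicity).** *Consider the affine boomerang model on a cohesive network with nondegenerate self-weights. There are constants $C$, $\rho$ and $\alpha>0$, and a stationary law $\mu$ on $X_*$, with the following properties.*

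*(i) Synchronization up to reflection: if two trajectories start in $X_*$ and are driven by the same edges, there is a random sign $\xi\in\{-1,1\}$ such that*
$$\mathbb E|x(t)-\xi y(t)|\le C\rho^t\qquad\text{for all }t.$$
*In particular, $x(t)-\xi y(t)\to0$ exponentially fast with probability one.*

*(ii) Stationary fluctuations: $\mu$ is invariant under $x\mapsto-x$. It gives mass at most $C\delta^\alpha$ to the $\delta$-neighborhood of any affine hyperplane.*

*(iii) Ergodicity: if $G$ is not a frustrated ring, then $\mu$ is the only stationary law on $X_*$. For every $x(0)\in X_*$,*
$$W(\operatorname{Law}x(t),\mu)\le C\rho^t,$$
*and the empirical distribution of $x(0),\dots,x(T-1)$ converges weakly to $\mu$ with probability one.*

*(iv) The exception: a frustrated ring has at most two ergodic stationary laws on $X_*$. It has exactly two if $a_i+a_j>1$ on every positive edge.*

The next four lemmas assume the hypotheses of the theorem. The first three are proved in the appendix. Let $M_t=A_{\omega(t-1)}\cdots A_{\omega(0)}$.

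**Lemma 3.2 (Linear parts).**

*(i) $\mathbb E\|M_t\|\le C\rho^t$.*

*(ii) Let $Y$ be a finite union of affine subspaces such that $A_eY\subset Y$ for all $e\in\mathcal E_+$. Any maximal affine subspace of $Y$ that contains a nonconstant vector contains a translate of $\mathbf 1^\perp$.*

*(iii) There is $\theta\in(0,1)$ such that $\mathbb P\big[|\langle \ell,M_kz\rangle|\le\theta^k\big]\le C\rho^k$ for all $k$ and all unit vectors $\ell,z$.*

**Lemma 3.3 (Few itineraries).** *Let $N_k$ be the largest number of itineraries of a word of length $k$. Then $k^{-1}\log N_k\to0$.*

**Lemma 3.4 (Steering).** *There are a negative edge $g=\{u,v\}$ and a point $\chi\in X$ such that the following hold, with $H=\{x\in X:x_u>x_v\}$.*

*(i) Every $x\in X_*$ is mapped into $H\cup(-H)$ by some word of length at most $n+1$. If $x$ is nonconstant, the word can be taken positive.*

*(ii) For every neighborhood of $\chi$ in $X$, some word is regular on all of $H$ and maps $H$ into that neighborhood.*

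*(iii) The points reachable from $\chi$ are not contained in finitely many affine hyperplanes.*

*(iv) If $G$ is not a frustrated ring, then $-\chi$ is reachable from $\chi$.*

Let $\mathcal R_t$ be the event that $(\omega(0),\dots,\omega(t-1))$ is regular at $x(0)$. The following estimate is the heart of the proof.

**Lemma 3.5 (Near-ties are rare).** *There is $\alpha>0$ such that, for every $x(0)\in X$, unit vector $\ell$, $c\in\mathbb R$, $\delta>0$ and $t\ge0$,*
$$\mathbb P\big[\mathcal R_t,\ |\langle\ell,x(t)\rangle-c|\le\delta\big]\le C(\delta^\alpha+\rho^t).$$

*Proof.* We first treat small balls. If $e=\{i,j\}$ is negative and $x_i>x_j$, the gap after the update is
$$x_i-x_j+b_i(1-x_i)+b_j(1+x_j)\ge 2b_*. \tag{1}$$
So the images of the two regular branches of $f_e$ are a positive distance apart. Each $A_e$ is invertible and $X$ is bounded. Hence there is $\kappa\in(0,1)$ such that
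$$|f_e(x)-f_e(y)|\ge\kappa|x-y|\qquad\text{whenever the edge $e$ is regular at $x$ and $y$.} \tag{2}$$

Fix a negative edge $g=\{u,v\}$. Since $G_+$ is connected, some positive word $w'$, of length $m$ say, maps $X$ into $\{|x_u-x_v|\le b_*\}$ (see the start of the appendix). Let $w''$ consist of $m$ copies of $g$. By (1), it maps its regular points into $\{|x_u-x_v|\ge2b_*\}$. A set of diameter less than $\delta_0=b_*/|r_g|$ misses one of these two images.

Let $h_t(\delta)$ be the supremum of $\mathbb P[\mathcal R_t,\,x(t)\in S]$ over all initial states and all sets $S$ of diameter at most $\delta$. Suppose $\delta<\delta_0$ and $t\ge m$, and condition on the last $m$ edges. By (2), the regular preimage of $S$ under this word has diameter at most $\kappa^{-m}\delta$. For one of $w',w''$ it is empty. Therefore
$$h_t(\delta)\le(1-p_*^m)\,h_{t-m}(\kappa^{-m}\delta).$$
Choose $k_0\ge0$ with $2\kappa^{k_0}<\delta_0$. Iterating $\lfloor(k-k_0)/m\rfloor$ times when $k\ge k_0$ gives
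$$h_t(2\kappa^k)\le C\rho^k\qquad(t\ge k). \tag{3}$$

We now treat hyperplanes. Put $\beta=\kappa\theta/2$, take $k\ge1$ and $t\ge2k$, and let
$$q=\mathbb P\big[\mathcal R_t,\ |\langle\ell,x(t)\rangle-c|\le\beta^k\big].$$
Define the measure $\nu(S)=\mathbb P[\mathcal R_{t-k},\,x(t-k)\in S]$. For a word $w$ of length $k$, let $p(w)$ be its probability. Let $S_{w,\sigma}$ be the set of points $y$ at which $w$ is regular with itinerary $\sigma$ and $|\langle\ell,f_w(y)\rangle-c|\le\beta^k$. By independence and the Cauchy–Schwarz inequality,
$$q^2=\Big(\sum_wp(w)\sum_\sigma\nu(S_{w,\sigma})\Big)^2\le N_k\sum_wp(w)\sum_\sigma\nu(S_{w,\sigma})^2 .$$
For fixed $w$, the sets $S_{w,\sigma}$ are disjoint. Two points $y,y'$ of the same set satisfy $f_w(y)-f_w(y')=A_w(y-y')$. Since $2\beta^k\le\kappa^k\theta^k$, it follows that
$$q^2\le N_k\iint\mathbb P\big[|\langle\ell,M_k(y-y')\rangle|\le\kappa^k\theta^k\big]\,d\nu(y)\,d\nu(y').$$
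By (3), the pairs with $|y-y'|\le\kappa^k$ have mass at most $C\rho^k$. For all other pairs, Lemma 3.2(iii) bounds the integrand by $C\rho^k$. Hence $q^2\le CN_k\rho^k$, and Lemma 3.3 gives $q\le C\rho^k$ with new constants.

Finally, take $k=\min\{\lfloor t/2\rfloor,\lfloor\log\delta/\log\beta\rfloor\}$. If this number is less than one, the claim holds by enlarging $C$. ∎

*Proof of Theorem 3.1.*

**Step 1: a ball that may never be split.** Let $B$ be the intersection of $X$ with an open ball centered at $z\in X$. Let $\tau_B$ be the first $t$ for which $(\omega(0),\dots,\omega(t))$ fails to be regular at some point of $B$, with $\tau_B=\infty$ if there is none. Note that $\tau_{-B}=\tau_B$.

If $\tau_B\ge t$, the first $t$ edges have a single itinerary on the connected set $B$. They therefore act on $B$ as an affine map with linear part $M_t$. If $\tau_B=t$, the trajectory from $z$ thus satisfies $|\langle r_e,x(t)\rangle|\le C\|M_t\|$ for some negative edge $e$. By Lemma 3.2(i), $\|M_t\|\le\rho^{t/2}$ outside an event of probability at most $C\rho^{t/2}$. Lemma 3.5 now yields
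$$\mathbb P[\tau_B=t]\le C\rho^t, \tag{4}$$
with constants that do not depend on $B$.

Choose $t_1$ so that the bounds (4) for $t\ge t_1$ sum to at most $1/2$. By Lemma 3.4(iii), there is a point $z$, reachable from $\chi$, at which all words of length $t_1$ are regular. Fix $B$ centered at $z$ and so small that these words are regular on $B$. Then
$$\mathbb P[\tau_B=\infty]\ge1/2. \tag{5}$$
By Lemma 3.4(ii) and the reachability of $z$, some word $w^*$ is regular on $H$ and maps $H$ into $B$. It also maps $-H$ into $-B$.

**Step 2: synchronization.** Countably many hyperplanes do not cover $X$, so we may fix $y(0)$ at which every word is regular. Then $y(t)\in H\cup(-H)$ for all $t$, and $-y(t)$ is also a trajectory. It suffices to prove (i) for this $y$ and arbitrary $x(0)\in X_*$, since the general case follows by the triangle inequality.

Let $L$ be $n+1$ plus the length of $w^*$. At any time there is a word of length at most $L$, determined by the current state, that sends both trajectories into $B\cup(-B)$. Namely, apply Lemma 3.4(i) to $x$ and append $w^*$.

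We run successive trials. A trial first reads as many edges as this word contains, and fails if they do not spell it. If they do, the trial continues until the subsequent edges cease to be regular on $B$. It fails at that moment, and it succeeds if that moment never comes. After each failure a new trial starts.

Failures occur at stopping times. By (4) and (5), conditionally on the past, the duration $D$ of a trial satisfies
$$\mathbb P[D=\infty]\ge p_0:=p_*^L/2,\qquad \mathbb P[D=t]\le C\rho^t .$$
For a small $\zeta>0$ we therefore have $\mathbb E[\exp(\zeta D);D<\infty]\le1-p_0/2$, again conditionally on the past. So some trial succeeds almost surely, and its starting time $t_0$ satisfies
$$\mathbb E\exp(\zeta t_0)\le\sum_{j\ge0}(1-p_0/2)^j=2/p_0 .$$

Choose $\xi$ so that the initial word of the successful trial sends $x$ and $\xi y$ both into $B$ or both into $-B$. From then on they have the same itinerary. All $A_e$ have norm at most one, so on the event $t_0+L\le t/2$,
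$$|x(t)-\xi y(t)|\le C\,\|A_{\omega(t-1)}\cdots A_{\omega(\lceil t/2\rceil)}\| .$$
The complementary event has exponentially small probability, and Lemma 3.2(i) gives the bound in (i). The almost sure statement follows from the Borel–Cantelli lemma.

**Step 3: the stationary law.** For $x\in X_*$, let $\nu_t^x$ be the average of the laws of $x(t)$ and $-x(t)$ when $x(0)=x$. Multiplying the pair $(x(t),\xi y(t))$ by an independent fair sign shows that
$$W(\nu_t^x,\nu_t^y)\le C\rho^t .$$
Here $y$ is the initial state fixed in Step 2. By the Markov property, $\nu_{t+t'}^y$ is a mixture of measures $\nu_t^x$. Hence $(\nu_t^y)$ is a Cauchy sequence. Its limit $\mu$ is symmetric, and $\nu_t^x\to\mu$ uniformly in $x\in X_*$.

For the trajectory from $y$, the event $\mathcal R_t$ is certain. Letting $t\to\infty$ in Lemma 3.5 gives the hyperplane bound in (ii). In particular $\mu(X_*)=1$, and each $f_e$ is continuous $\mu$-almost everywhere. For continuous $\varphi$ we may thus pass to the limit in
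$$\int\varphi\,d\nu_{t+1}^y=\sum_ep_e\int\varphi\circ f_e\,d\nu_t^y .$$
So $\mu$ is stationary, which proves (ii).

**Step 4: ergodicity.** Suppose $G$ is not a frustrated ring. By Lemma 3.4(iv), $-z$ is reachable from $\chi$. Hence some word $w^{**}$ is regular on $H$ and maps $H$ into $-B$, and so it maps $-H$ into $B$. Since $g$ preserves $H$ and $-H$, we may prefix copies of $g$ to give $w^*$ and $w^{**}$ the same length.

Modify the trials of Step 2 as follows. During the block in which $w^*$ was expected, drive the two trajectories by independent edges. Require each to receive whichever of $w^*,w^{**}$ sends it into $B$. At all other times use common edges. Given the joint past, the next edge of each trajectory has law $(p_e)$, so this is a coupling of two copies of the model.

A trial now succeeds with probability at least $p_*^{2L}/2$, and success puts both trajectories in $B$. The estimates of Step 2 apply with $\xi=1$, giving
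$$W(\operatorname{Law}x(t),\operatorname{Law}y(t))\le C\rho^t$$
uniformly in $x(0)\in X_*$. Integrating $x(0)$ against $\mu$ and using the triangle inequality gives the rate in (iii). Uniqueness follows.

If $\varphi$ is Lipschitz and $\int\varphi\,d\mu=0$, the Markov property gives $|\mathbb E[\varphi(x(t))\varphi(x(t'))]|\le C_\varphi\rho^{|t-t'|}$. The average of $\varphi(x(t))$ over $t<T$ thus has second moment $O(1/T)$. It tends to zero almost surely along the squares by the Borel–Cantelli lemma, and along all $T$ by boundedness. A countable dense family of such functions completes the proof of (iii).

**Step 5: frustrated rings.** By Step 3, the symmetrization of any stationary law $\mu'$ on $X_*$ equals $\mu$. Hence $\mu'\le2\mu$. Distinct ergodic laws are mutually singular, so there are at most two.

Suppose $a_i+a_j>1$ on all positive edges. Let $O$ be the set of nonconstant states that are nonincreasing along the path $G_+$. A positive update preserves the strict order of its two opinions and keeps them between their old values. The negative update moves the two end opinions outwards. Thus $O$ and $-O$ are disjoint invariant sets.

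Taking $x\in O$ in Step 3 shows that $\mu$ is carried by the closure of $O\cup(-O)$. By (ii), constant states have measure zero. The restrictions of $2\mu$ to $O$ and to $-O$ are therefore two distinct stationary laws, which proves (iv). ∎

In case (iii), $\mu$ is symmetric and charges no hyperplane. So, with probability one,
$$\frac1T\sum_{t<T}x_i(t)\longrightarrow0\qquad\text{for every agent }i,$$
while no opinion converges. Each agent agrees with the statement under discussion half of the time. Of any two agents, each holds the higher opinion half of the time. Neither a central position nor a large self-weight secures a lasting side.

**Remark 3.6 (The hypotheses cannot be dropped).** With two factions and negative edges only between them, both polarized states are fixed. So (iii) can fail when $G_+$ is disconnected.

It can also fail for degenerate weights. Take the positive cycle $1,2,3,4$, the negative edge $\{1,3\}$ and $a_i\equiv1/2$. The word $\{1,2\},\{3,4\},\{1,4\},\{2,3\}$ produces exact consensus. Hence the probability $q_t$ that $\{1,3\}$ is selected at time $t$ with tied endpoints is at least $p_*^5$ for $t\ge4$. The expected increment of the bounded quantity $\sum_ix_i(t)$ is $q_t-\frac12p_{\{1,3\}}\mathbb E[x_1(t)+x_3(t)]$. The time averages of $\mathbb E[x_1(t)+x_3(t)]$ therefore have a positive lower limit, and neutrality fails.

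### 3.2 Approximately balanced networks

We now turn to the behavior seen in [5, Figure 3]. The two theorems below do not require nondegenerate weights.

Following [5], a connected network with $n\ge3$ has the *2-sign arrangement property* if its friendship graph has two components, called factions, and all negative edges join the two. Let $s\in\{-1,1\}^n$ equal $1$ on one faction and $-1$ on the other.

**Theorem 3.7 (Polarization at most times).** *Let $G_0$ have the 2-sign arrangement property and selection probabilities $p^0_e$. Add edges of arbitrary signs, with total selection probability $\varepsilon\in(0,1)$, and select each old edge with probability $(1-\varepsilon)p_e^0$. Then every stationary law $\mu$ on $X_*$ satisfies*
$$\int\min\{|x-s|,|x+s|\}\,d\mu(x)\le K\varepsilon,$$
*where $K$ depends only on $G_0$, $p^0$ and the self-weights.*

*Proof.* We first obtain a uniform rate in the polarization theorem of [5] for $G_0$. Let $\{u,v\}$ be a negative edge with $s_u=1$, and suppose $x\in X_*$ has $x_u=x_v$.

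If $x$ is not constant on the faction of $u$, take a shortest positive path from $u$ to an agent with a different opinion. Selecting its edges in order towards $u$ changes $x_u$ but not $x_v$. The faction of $v$ is treated in the same way. Otherwise $x=c\mathbf 1$ with $c<1$, and selecting $\{u,v\}$ makes $x$ nonconstant on a faction with at least two members. So a word of bounded length always achieves $x_u\ne x_v$.

By Lemma A.1, a further fixed word leads into $U$ or $-U$, where $U=\{x:s_ix_i>0\text{ for all }i\}$. The entrance time into $U\cup(-U)$ thus has a geometric tail, uniformly on $X_*$. The set $U$ is invariant, and $f_e(x)-s=A_e(x-s)$ on it; the mirror statement holds on $-U$. The proof of Lemma 3.2(i) applies to $G_0$. We conclude that
$$\mathbb E\min\{|x(k)-s|,|x(k)+s|\}\le C\rho^k$$
for the model on $G_0$, uniformly on $X_*$.

Now run the perturbed model from $\mu$ up to time $t$. For $k<t$, the last added edge is followed by exactly $k$ old edges with probability $\varepsilon(1-\varepsilon)^k$. Given this event, those $k$ edges are independent with law $p^0$, and they are independent of the state to which they are applied. The integral is therefore at most $\sum_{k<t}C\varepsilon\rho^k+C(1-\varepsilon)^t$. Let $t\to\infty$. ∎

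Suppose the perturbed network also satisfies the hypotheses of Theorem 3.1(iii). Then the long-run fraction of time spent within distance $\delta$ of $s$ is at least $\frac12(1-K\varepsilon/\delta)$, and the same holds for $-s$. For small $\varepsilon$ the factions are almost always opposed, and they exchange sides infinitely often. The next result shows that exchanges can be extremely slow.

**Theorem 3.8 (Long-lived polarization).** *For $a\in(0,1)$ and $\gamma\in(0,1/2]$ there are $\varepsilon_0,K,c>0$, with $K\varepsilon_0<1/2$, such that the following holds. Consider a complete signed graph with $n\ge2/\gamma$, common self-weight $a$ and uniform edge selection. Let $s\in\{-1,1\}^n$ take each value at least $\gamma n$ times. Suppose that the sign of $\{i,j\}$ is $s_is_j$ for all but a fraction at most $\varepsilon\in(0,\varepsilon_0]$ of the edges. If $x(0)=s$, then for every $T\ge1$,*
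$$\mathbb P\Big[\max_{t\le T}\frac1n\sum_i|x_i(t)-s_i|>K\varepsilon\Big]\le3T\exp(-c\varepsilon n).$$

*Proof.* All constants in this proof depend only on $a$ and $\gamma$. Put $b=1-a$, $\eta=\min\{a,b\}/2$ and $d_i=|x_i-s_i|$. Let $o_i$ be the indicator of $d_i\ge2-\eta$. Define
$$\Phi=\sum_i(d_i+\Lambda o_i),\qquad\Lambda=32/\gamma,\qquad\phi=\Phi/n .$$
One update changes $\Phi$ by an amount $\Delta$ with $|\Delta|\le J:=4+2\Lambda$.

Call an edge $\{i,j\}$ *good* if its sign is $s_is_j$ and one endpoint, say $j$, has $d_j<\eta$. The other edges form a fraction at most $\varepsilon+\phi^2/\eta^2$. A good edge falls into one of three cases.

- If it is positive, $d_i+d_j$ is conserved and both new values are below $2-\eta$. So $\Delta=-\Lambda o_i$.
- If it is negative and $o_i=0$, then $d_i+d_j<2$, and both values are multiplied by $a$. So $\Delta=-b(d_i+d_j)$.
- If it is negative and $o_i=1$, the new $d_j$ is at most $a\eta+2b<2-\eta$. So $\Delta\le4$.

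Put $\psi_{ij}=-\Lambda(o_i+o_j)$ if $s_i=s_j$, and $\psi_{ij}=-b(d_i+d_j)+8(o_i+o_j)$ otherwise. Then $\Delta\le\psi_{ij}$ on good edges, and $\Delta\le\psi_{ij}+2J$ on all edges. Each agent has at least $\gamma n/2$ others in her own group and at least $\gamma n$ in the opposite one. Hence
$$\sum_{i<j}\psi_{ij}\le-8n\sum_io_i-b\gamma n\sum_id_i\le-\tfrac14b\gamma n\Phi .$$
Also $|\Delta|\le J(d_i+d_j)$ on good edges. Given the current state, we obtain
$$\mathbb E\Delta\le-\tfrac12b\gamma\phi+2J(\varepsilon+\phi^2/\eta^2),\qquad \mathbb E\Delta^2\le J^2(2\phi+\varepsilon+\phi^2/\eta^2).$$

Choose $K$ large and then $\varepsilon_0$ small. Whenever $K\varepsilon/2\le\phi\le K\varepsilon$, we then have $\mathbb E\Delta\le-\frac14b\gamma\phi$ and $\mathbb E\Delta^2\le3J^2\phi$. In this range, $\mathbb E\exp(\zeta\Delta)\le1+\zeta\mathbb E\Delta+\zeta^2\mathbb E\Delta^2\le1$ for a small constant $\zeta\in(0,1/(2J)]$.

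We finish with the standard drift argument [12]. Let $\tau$ be the first time at which $\phi>K\varepsilon$. A step from a state with $\phi<K\varepsilon/2$ ends with $\Phi\le K\varepsilon n/2+J$. Therefore
$$\mathbb E\exp\big(\zeta\Phi(T\wedge\tau)\big)\le1+T\exp(\zeta K\varepsilon n/2+1/2).$$
Markov's inequality gives the claim with $c=\zeta K/2$. ∎

Taking $\varepsilon=\varepsilon_0$ shows that the time needed to approach $\mu$ in Theorem 3.1(iii) can be exponential in $n$.

## 4 Conclusion

On a cohesive network with nondegenerate weights, the boomerang model forgets any initial state other than $\mathbf 1$, up to reflection. Except on a frustrated ring, it has a single statistical steady state on $X_*$, in which every agent is neutral on average. Opinions can nevertheless be polarized almost all the time.

We have not treated networks with a disconnected friendship graph, where the linear parts are reducible, or degenerate weights, where they are singular. We also do not know whether, in the setting of Theorem 3.8, the stationary law is concentrated near $\pm s$ uniformly in $n$.

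## Appendix

We use the following observation throughout. Each $A_e$ is self-adjoint with spectrum in $(-1,1]$, so $|A_ex|<|x|$ unless $A_ex=x$. A product of such matrices therefore has norm less than one on the orthogonal complement of their common fixed space.

In particular, suppose $S\subset V$ induces a connected subgraph of $G_+$. The powers of the product of the $A_e$ over the positive edges in $S$ converge to an orthogonal projection $P_S$. This projection replaces the opinions in $S$ by their mean with weights $1/b_i$.

*Proof of Lemma 3.2.* (i) A vector fixed by all $A_e$ is constant on each component of $G_+$ and vanishes at the ends of negative edges. Every component contains such an end, so the vector is zero. By compactness, $\sum_ep_e|A_ex|^2\le\rho^2|x|^2$ for some $\rho<1$. Iterating and summing over an orthonormal basis gives $\mathbb E\|M_t\|^2\le n\rho^{2t}$.

(ii) An invertible linear map that sends $Y$ into itself permutes the maximal affine subspaces of $Y$, as one sees by descending induction on their dimension. So there is $m\ge1$ such that each $A_e^m$, $e\in\mathcal E_+$, preserves each maximal subspace $F$.

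The vector $A_e^mx-x$ is a nonzero multiple of $r_e$ whenever $\langle r_e,x\rangle\ne0$. Hence $F$ is parallel to $r_e$ unless $\langle r_e,\cdot\rangle$ vanishes on $F$. If $F$ contains a nonconstant vector, it is thus parallel to $r_e$ for some positive $e$. Adjacent edges satisfy $\langle r_e,r_{e'}\rangle\ne0$, so by connectedness $F$ is parallel to all $r_e$ with $e\in\mathcal E_+$. These vectors span $\mathbf 1^\perp$.

(iii) We use the following result [3, Lemma 14.11]; see also [7, Proposition 2.1].

> Let $M_k$ be a product of $k$ independent invertible real matrices with a common finitely supported law. Suppose the semigroup generated by the support is *proximal* (it contains a matrix with a simple eigenvalue strictly larger in modulus than all others) and *strongly irreducible* (it preserves no finite union of nonzero proper linear subspaces). Then there are $c>0$ and $k_0$ such that, for all $k\ge k_0$ and all unit vectors $\ell,z$,
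> $$\mathbb P\big[|\langle\ell,M_kz\rangle|\le\exp(-k)\,|M_kz|\big]\le\exp(-ck).$$

The product of all $A_e$, $e\in\mathcal E_+$, fixes $\mathbf 1$ and has norm less than one on the invariant subspace $\mathbf 1^\perp$. So our semigroup is proximal.

By (ii), the maximal members of an invariant finite union of nonzero proper subspaces can only be $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$. These have different dimensions, so for a negative edge $g$ the matrix $A_g$ would preserve one of them. Being self-adjoint, it would preserve $\mathbb R\mathbf 1$. This is false because $n\ge3$. So the semigroup is strongly irreducible.

Finally, $|M_kz|\ge\lambda^k$ with $\lambda=\min_e\|A_e^{-1}\|^{-1}$. Take $\theta=\lambda\exp(-1)$. ∎

*Proof of Lemma 3.3.* Fix $m$ and consider words $w$ of length at most $m$. The sign used at a negative edge $w_j$ is the sign of $\ell_j(x)-c$, where
$$\ell_j(x)=\langle r_{w_j},A_{w_{j-1}}\cdots A_{w_1}x\rangle .$$
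The number $c$ is determined by $w$ and the earlier signs, and it lies in a finite set $\Gamma$ depending only on $m$. The form $\ell_j$ does not depend on the earlier signs.

Choose $\delta>0$ so small that, on any set of diameter at most $\delta$, each of these finitely many forms varies by less than the smallest gap in $\Gamma$. On such a set, $\operatorname{sgn}(\ell_j-c)$ is nonconstant for at most one $c\in\Gamma$. The itinerary of $w$ is then determined by the position of $x$ relative to at most $m$ hyperplanes. The largest number $F(m,n)$ of such positions satisfies $F(m,n)\le F(m-1,n)+2F(m-1,n-1)$, so it is at most $(2m+1)^n$.

Cover $X$ by $C_m$ sets of diameter at most $\delta$, and cut a word of length $k$ into $\lceil k/m\rceil$ blocks of length at most $m$. Each block splits the regular points of each current set into at most $(2m+1)^n$ parts according to itinerary. Since $\|A_w\|\le1$, the image of each part again has diameter at most $\delta$. Thus $N_k\le C_m(2m+1)^{n\lceil k/m\rceil}$. Let $k\to\infty$ and then $m\to\infty$. ∎

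The next lemma is a uniform version of the finite-time proximity property of [5]. It holds for any signed graph and any self-weights.

**Lemma A.1 (Filling).** *Let $\{u,v\}$ be a negative edge and $H=\{x\in X:x_u>x_v\}$. Let $S\ni u$ and $S'\ni v$ be disjoint sets, each inducing a connected subgraph of $G_+$. Let $\Pi(x)$ equal $1$ on $S$, $-1$ on $S'$ and $x$ elsewhere. For every $\delta>0$, some word $w$ is regular on $H$ and satisfies $|f_w(x)-\Pi(x)|<\delta$ for all $x\in H$.*

*Proof.* Repetitions of $\{u,v\}$ are regular on $H$. They converge there uniformly to the map $Q$ that sets $x_u=1$ and $x_v=-1$. Apply $Q$, and then repeat the round $P_S,Q,P_{S'},Q$.

Before each $Q$ other than the first, one of $x_u,x_v$ is at its extreme, and the other is a weighted mean that includes the opposite extreme. So $x_u-x_v\ge c_0$ for a constant $c_0>0$. Each round multiplies the deficits
$$\sum_{i\in S}(1-x_i)/b_i\qquad\text{and}\qquad\sum_{i\in S'}(1+x_i)/b_i$$
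by fixed factors smaller than one. A fixed number of rounds therefore approximates $\Pi$ within $\delta/2$.

Replace each of these finitely many nonexpansive maps by a word that approximates it uniformly. If the approximations are accurate enough, the total error stays below $\delta/2$, and the state lies in $H$ before every use of $\{u,v\}$. ∎

*Proof of Lemma 3.4.* If $G_+$ is a path and $G$ is not a frustrated ring, choose $g=\{u,v\}$ so that $u$ is not an end of the path. Otherwise choose any negative edge. Orient $g$ so that $\langle r_g,x\rangle=x_u-x_v$.

In a spanning tree of $G_+$, let $\{u',v\}$ be the last edge of the path from $u$ to $v$. Note that $u'\ne u$. Deleting this edge splits $V$ into connected sets $S\ni u,u'$ and $S'\ni v$. Put $\chi=\mathbf 1_S-\mathbf 1_{S'}$, and let $R$ be the closed set of points reachable from $\chi$.

(i) Consider the span of the vectors $A_wr_g$ over positive words of length at most $k$. These spans lie in $\mathbf 1^\perp$, increase with $k$, and stabilize by $k=n$. The final span is invariant under the positive $A_e$, so it equals $\mathbf 1^\perp$ by Lemma 3.2(ii). By self-adjointness, every nonconstant $x\in\mathbb R^n$ has $\langle r_g,A_wx\rangle\ne0$ for some positive word of length at most $n$. If $x=c\mathbf 1$ with $c<1$, first apply $g$, which makes $x$ nonconstant.

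(ii) This is Lemma A.1.

(iii) Suppose the claim is false. Finite unions of affine subspaces satisfy the descending chain condition, so there is a smallest such union $Y\supset R$, and $Y\ne\mathbb R^n$. For positive $e$ we have $R\subset A_e^{-1}Y$, and hence $A_eY\subset Y$. By Lemma 3.2(ii), $\langle\mathbf 1,x\rangle$ takes only finitely many values on the nonconstant points of $R$.

Now apply $P_{\{u',v\}}$ and then $Q$ to $\chi$. The resulting point of $R$ agrees with $\chi$ except that $x_{u'}<1$. Each further application of $P_S$ followed by $Q$ multiplies its deficit on $S$ by a fixed factor in $(0,1)$, and leaves $S'$ unchanged. This gives infinitely many values of $\langle\mathbf 1,x\rangle$, a contradiction.

(iv) Suppose $-\chi\notin R$. By the mirror image of (ii), every $x\in R$ has $x_u\ge x_v$. So $R$ lies in the closed convex cone
$$\mathcal C=\{x\in\mathbb R^n:\langle r_g,A_wx\rangle\ge0\text{ for all positive words }w\}.$$
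This cone contains $\pm\mathbf 1$ and is invariant under all the averaging projections. By the proof of (i), $\mathcal C\cap(-\mathcal C)=\mathbb R\mathbf 1$. We contradict this in two cases.

*Case 1: $G_+$ is not a path.* Then $G_+$ is a cycle or has a spanning tree with at least three leaves. So there are three vertices $i,j,k$, each of which can be deleted without disconnecting $G_+$. We use them to reverse an order, as one uses a junction in a sliding puzzle [18].

Since $\chi$ takes both values $\pm1$, the vector $P_{V\setminus\{i\}}\chi$ is a constant plus a nonzero multiple of $\mathbf 1_i$. So $\sigma\mathbf 1_i\in\mathcal C$ for some sign $\sigma$. The vector $P_{V\setminus\{j\}}\mathbf 1_i$ is a positive multiple of $\mathbf 1-\mathbf 1_j$, so $-\sigma\mathbf 1_j\in\mathcal C$. The same step gives $\sigma\mathbf 1_k\in\mathcal C$, and then $-\sigma\mathbf 1_i\in\mathcal C$. This is a contradiction.

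*Case 2: $G_+$ is a path.* Number its vertices in order so that $1<u$ and $u+2\le v$. Put $I=\{1,\dots,u-1\}$ and $I'=\{u,\dots,n\}$. For $k\in\{u,v-1\}$, let $m_k$ be the weighted mean over $I'$ of the vector equal to $1$ on $\{u,\dots,k\}$ and to $-1$ on $\{k+1,\dots,n\}$. Then $m_u<m_{v-1}$. We claim that
$$c\mathbf 1\in R\quad\Longrightarrow\quad c\mathbf 1_I+m_k\mathbf 1_{I'}\in R. \tag{6}$$

Indeed, $c\mathbf 1$ is a limit of images of $\chi$ under regular words. These images are nonconstant, by (1) and the invertibility of the positive updates. By (i), a positive word makes $x_u\ne x_v$, and it does not increase the distance to $c\mathbf 1$. The resulting point is in $R$, so $x_u>x_v$. Apply Lemma A.1 with the sets $\{u,\dots,k\}$ and $\{k+1,\dots,n\}$, and then apply $P_{I'}$. Passing to the limit proves (6).

Applying $P_V$ after (6) shows that $c\mathbf 1\in R$ implies $(\pi c+(1-\pi)m_k)\mathbf 1\in R$, where $\pi\in(0,1)$ is the relative weight of $I$. Starting from $P_V\chi$ and iterating, we get $m_k\mathbf 1\in R$ for both values of $k$. By (6), $R$ then contains both
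$$m_u\mathbf 1_I+m_{v-1}\mathbf 1_{I'}\qquad\text{and}\qquad m_{v-1}\mathbf 1_I+m_u\mathbf 1_{I'} .$$
Hence $\pm\mathbf 1_{I'}\in\mathcal C$, a contradiction. ∎
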